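# D-OPTIMUM PENALTIES AND THE RATE OF SEQUENTIAL RESPONSE OPTIMISATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear regression response is maximised sequentially: each design point maximises the predicted response plus $\alpha_k$ times the variance function of $D$-optimum design. The average response is known to converge to the maximum, and we ask whether it does so at some rate. Let $R_n$ be the cumulative loss and let $\alpha_k$ be of order $k^a$, $0<a<1$. For Gaussian errors, every smooth model and almost every parameter value with a nondegenerate interior maximum, we show that $\log R_n/\log n$ converges almost surely when $a\ge1/2$, and almost surely has no limit when $a<1/2$. For the first-order model on a circle we determine $R_n$ up to logarithmic factors: its exponent oscillates between $1/2$ and $1-a$, periodically in $\log\log n$. With the weights $(\log k)^2$ it oscillates between $1/2$ and $1$.

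*Key words and phrases.* Adaptive control, Bayesian imbedding, linear bandit, optimum design, regret, response optimisation, sequential design.

## 1. Introduction

A response $f(\bar\theta,x)=r^\top(x)\bar\theta$ is to be maximised over a compact set $\mathcal X\subset\mathbb R^q$. The function $r$ is continuous, its values on $\mathcal X$ span $\mathbb R^p$, and $\bar\theta$ is learnt from observations
$$y_k=r_k^\top\bar\theta+\epsilon_k,\qquad r_k=r(x_k),$$
with independent $\mathcal N(0,\sigma^2)$ errors. Given $\tilde\theta^0$ and a positive definite matrix $\Omega$, put
$$M_k=\Omega^{-1}+\sum_{i\le k}r_ir_i^\top,\qquad \tilde\theta^k=M_k^{-1}\Big(\Omega^{-1}\tilde\theta^0+\sum_{i\le k}r_iy_i\Big).$$
The design points are generated, with ties broken measurably, by
$$x_{k+1}=\arg\max_{x\in\mathcal X}\{f(\tilde\theta^k,x)+\alpha_kd_k(x)\},\qquad d_k(x)=r^\top(x)M_k^{-1}r(x).\tag{1.1}$$
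Their performance is measured by the loss
$$R_n=\sum_{k=0}^{n-1}\Delta_k,\qquad \Delta_k=\max_{x\in\mathcal X}f(\bar\theta,x)-f(\bar\theta,x_{k+1}).$$

Pronzato [8] introduced this rule and proved that $R_n/n\to0$ almost surely (a.s.) for a wide range of weights. See also Pronzato and Thierry [9, Theorem 2.1], whose examples use $\alpha_k=\sigma^2(\log k)^2$ and $\alpha_k=k^{1/4}$. We ask whether this convergence has a rate, in the weak sense that
$$\gamma_-=\liminf_{n\to\infty}\frac{\log R_n}{\log n}\quad\text{and}\quad\gamma_+=\limsup_{n\to\infty}\frac{\log R_n}{\log n}$$
coincide. Throughout, the weights are nonnegative and nondecreasing, and
$$\alpha_k\asymp k^a(\log k)^\beta,\quad\text{with either } 0<a<1,\ \text{ or } a=0,\ \beta>1.\tag{1.2}$$

Exploration costs about $\alpha_n$ in total and leaves a loss of about $1/\alpha_n$ per step. This suggests $\gamma_-=\gamma_+=\max(a,1-a)$. Upper bounds of this form are familiar for forced exploration [3], and so are lower bounds of order $\sqrt n$ on the expected loss [10].

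Sharper results exist for two neighbouring rules. Without any penalty, the design may converge to a wrong point with positive probability [6, 3]. With $\sqrt{d_k}$ in place of $d_k$, one obtains the LinUCB algorithm. Its design matrix has deterministic asymptotics on a ball [4], and on smooth strongly convex sets any constant weight gives a loss of order at most $\sqrt n$, up to logarithms [2]. We know of no description of the sample paths of $R_n$ for (1.1). It turns out that for $0<a<1/2$ they follow neither the suggested power nor any other.

Section 2 collects bounds of a standard kind. Section 3 shows that the successive responses are close to a staircase with very few steps. Section 4 contains the main result, Theorem 4.2: a rate exists if and only if $a\ge1/2$. The oscillation is computed for an example in Section 5, and Section 6 lists what remains open.

## 2. Preliminary bounds

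### 2.1. Notation and Bayesian imbedding

After rescaling we take $\sigma=1$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. Put
$$\delta_k=d_k(x_{k+1}),\qquad\lambda_k=\lambda_{\min}(M_k),\qquad L_k=\log\det(\Omega M_k)\le p\log k+O(1).$$
Positive constants $c,C$ may depend on $\bar\theta$ and on the sample path, but not on time. Inequalities involving them are meant for large time indices.

Except in Lemma 2.2 and Section 3, $r$ is assumed to be $C^3$ on $\mathbb R^q$, with $p\times q$ Jacobian $J(x)$. We call $\theta$ *regular* if

- $f(\theta,\cdot)$ has a unique maximiser $x^*(\theta)$ in $\mathcal X$, which is an interior point;
- the Hessian at that point is negative definite, and $[\,r,\ J\,]$ has rank $q+1$ there.

For the quadratic model of [9], this just means that the parabola is strictly concave with an interior vertex. Regular values form an open set, on which $x^*(\cdot)$ is continuous. Locally uniformly on this set,
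$$f(\theta,x^*(\theta))-f(\theta,x)\asymp|x-x^*(\theta)|^2,\qquad x\in\mathcal X.\tag{2.1}$$

A property holds *almost always* if it holds a.s. for Lebesgue-almost every regular $\bar\theta$. We prove such statements by Bayesian imbedding [11, 5], that is, under the law $\mathbb P$ obtained by drawing $\bar\theta$ from $\mathcal N(\tilde\theta^0,\Omega)$. Let $\mathcal F_k=\sigma(y_1,\dots,y_k)$. Given $\mathcal F_k$, $\bar\theta$ is $\mathcal N(\tilde\theta^k,M_k^{-1})$, and
$$\tilde\theta^{k+1}=\tilde\theta^k+M_{k+1}^{-1}r_{k+1}\eta_{k+1},\qquad \eta_{k+1}\mid\mathcal F_k\sim\mathcal N(0,1+\delta_k).\tag{2.2}$$
Since $\delta_k$ is bounded, a.s. $|\eta_{k+1}|\le\log k$ for all large $k$. We shall also use the identities
$$M_k^{-1}r_{k+1}=(1+\delta_k)M_{k+1}^{-1}r_{k+1},\qquad M_k^{-1}-M_{k+1}^{-1}=(1+\delta_k)M_{k+1}^{-1}r_{k+1}r_{k+1}^\top M_{k+1}^{-1}.\tag{2.3}$$

**Lemma 2.1.** *Let $m$ be a finite stopping time. Let $Y_k,\phi_k\ge0$ be adapted, and let $G_{k+1}\in\mathcal F_{k+1}$ satisfy $\mathbb E\{Y_{k+1}1_{G_{k+1}}|\mathcal F_k\}\le Y_k+\phi_k$ for $k\ge m$. For an $\mathcal F_m$-measurable $y\ge0$, let $H_n$ be the event that $G_{m+1},\dots,G_n$ occur and $Y_m+\sum_{m\le k<n}\phi_k\le y$. Then, for $K>0$,*
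$$\mathbb P\{H_n\text{ occurs and }Y_n>Ky\text{ for some }n\ge m\}\le1/K.$$

*Proof.* The process $(Y_n+y-Y_m-\sum_{m\le k<n}\phi_k)1_{H_n}$ is a nonnegative supermartingale whose initial value is at most $y$. It dominates $Y_n1_{H_n}$, so the maximal inequality gives the result. □

### 2.2. Information and loss

**Lemma 2.2.** *For every $\bar\theta$, a.s.,*
$$\sum_{k<n}\delta_k\le C\log n,\qquad |M_k^{1/2}(\tilde\theta^k-\bar\theta)|^2\le C(1+L_k),\qquad\lambda_k\ge c\,\alpha_k.\tag{2.4}$$
*In particular, $\tilde\theta^k\to\bar\theta$.*

*Proof.* The first bound follows from $\log(1+\delta_k)=L_{k+1}-L_k$. By [1, Theorem 1], with probability at least $1-e^{-s}$ we have $|M_k^{-1/2}\sum_{i\le k}r_i\epsilon_i|^2\le L_k+2s$ for all $k$. This gives the second bound.

The sequence $D_k=\max_xd_k(x)\asymp1/\lambda_k$ is nonincreasing. By (1.1) and the second bound,
$$\alpha_kD_k\le\alpha_k\delta_k+C+C\sqrt{D_k\log k},$$
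so that $D_k\le2\delta_k+C/\alpha_k$. Some $k\in[n/2,n)$ has $\delta_k\le C(\log n)/n$. Hence $D_n\le C/\alpha_n$. □

For regular $\bar\theta$ and large $k$, put
$$x^*=x^*(\bar\theta),\qquad\hat x_k=x^*(\tilde\theta^k),\qquad V_k(x)=J^\top(x)M_k^{-1}J(x),\qquad v_k=\|V_k(x^*)\|.$$

**Lemma 2.3.** *Almost always, for $m\le n$,*
$$|x_{k+1}-\hat x_k|^2\le C\alpha_k\delta_k,\qquad|\hat x_k-x^*|^2\le Cv_k\log k,\tag{2.5}$$
$$R_n-R_m\le C(\alpha_n+n/\lambda_m)\log n,\qquad R_n\le C(\alpha_n+n/\alpha_n)\log n,\tag{2.6}$$
$$R_n\ge c/v_n\ge c'\lambda_n,\qquad R_n\ge c\,nv_n/\log^4n.\tag{2.7}$$
*Consequently $\max(a,1/2)\le\gamma_-\le\gamma_+\le\max(a,1-a)$.*

*Proof.* By (1.1), $f(\tilde\theta^k,\hat x_k)-f(\tilde\theta^k,x_{k+1})\le\alpha_k\delta_k$, and (2.1) gives the first part of (2.5). Strong concavity near $x^*$ gives $|\hat x_k-x^*|\le C|J^\top(x^*)(\tilde\theta^k-\bar\theta)|$, and (2.4) gives the second part. Summation, with $v_k\le C/\lambda_k$, yields (2.6).

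Choose $u$ with $r^\top(x^*)u=0$ and $|J^\top(x^*)u|=1$. By the Cauchy–Schwarz inequality and (2.1),
$$1/v_n\le u^\top M_nu\le C(1+R_n).$$
As $v_n\to0$, this proves the first part of (2.7).

Let $\bar x_n$ be the mean of $x_1,\dots,x_n$. Given $\mathcal F_n$, the gradient $J^\top(\bar x_n)\bar\theta$ is Gaussian with covariance $V_n(\bar x_n)$. Therefore
$$\mathbb P\{|J^\top(\bar x_n)\bar\theta|^2<\|V_n(\bar x_n)\|/\log^4n\}\le1/\log^2n.$$
By the Borel–Cantelli lemma, for all large $n$ that are powers of two,
$$v_n\le2\|V_n(\bar x_n)\|+C|\bar x_n-x^*|^2\le C|\bar x_n-x^*|^2\log^4n\le C(R_n/n)\log^4n.$$
Monotonicity of $v_n$ and $R_n$ extends the resulting bound to all large $n$. Finally, the product of the two bounds in (2.7) gives $R_n^2\ge cn/\log^4n$, and the bounds on $\gamma_\pm$ follow. □

## 3. The staircase of responses

No smoothness is needed in this section. We cut time into stages according to the growth of $\det M_k$, a device used in [1] to construct algorithms that rarely switch. Here it shows that (1.1), although updated at every step, rarely changes the level of the response.

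**Theorem 3.1.** *Fix any $\bar\theta$ and $\varepsilon>0$, and define the stages*
$$I_j=\{k:(1+\varepsilon)^j\le1+L_k<(1+\varepsilon)^{j+1}\}.$$
*At most $\log\log n/\log(1+\varepsilon)+O(1)$ of these intervals meet $[0,n]$. Almost surely there is a sequence $\ell_k$, constant on each stage, such that*
$$\sum_{k<n}|\Delta_k-\ell_k|\le C\big(\alpha_n+n^{(1+p\varepsilon)/2}\big)\log n.\tag{3.1}$$

*Proof.* The count follows from $L_n=O(\log n)$. Let $i$ and $k$ belong to the same stage. If $i\le k$, then $d_k(x_{i+1})\le\delta_i$. If $i>k$, the eigenvalues of $M_k^{-1}M_i$ are at least one, so none exceeds their product $e^{L_i-L_k}$. In both cases
$$d_k(x_{i+1})\le e^{\varepsilon(1+L_i)}\delta_i.$$

The rule at step $k$ gives $f(\tilde\theta^k,x_{i+1})\le f(\tilde\theta^k,x_{k+1})+\alpha_k\delta_k$. By (2.4), the prediction error at any $x$ is at most $C\{(1+L_k)d_k(x)\}^{1/2}$. Since $1+L_k\le(1+\varepsilon)(1+L_i)$, we get
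$$\Delta_k-\Delta_i\le z_k+z_i,\qquad z_k=\alpha_k\delta_k+C\{(1+L_k)e^{\varepsilon L_k}\delta_k\}^{1/2}.$$
Define $\ell_k$ as the supremum of $\Delta_i-z_i$ over the stage containing $k$. Then $|\Delta_k-\ell_k|\le z_k$, and (3.1) follows from (2.4) and the Cauchy–Schwarz inequality. □

Thus $R_n$ is close to a piecewise linear function with $O(\log\log n)$ pieces. These are too few to follow a power of $n$.

**Corollary 3.2.** *For every $\bar\theta$, a.s. on the event $\{\gamma_->\max(a,1/2),\ \gamma_+<1\}$,*
$$\gamma_+-\gamma_-\ \ge\ \gamma_-(1-\gamma_+)(2\gamma_--1)/p.$$

*Proof.* Take a rational $0<\varepsilon<(2\gamma_--1)/p$. The left-hand side of (3.1) is then $O(n^{\gamma})$ for some $\gamma<\gamma_-$. Choose $t$, and then $s$, such that
$$t>t_0=\frac{\gamma_+(1-\gamma_-)}{\gamma_-(1-\gamma_+)},\qquad\frac{\gamma_+}{\gamma_-}<s<t\,\frac{1-\gamma_+}{1-\gamma_-}.$$
Note that $1<s<t$. Put $k=\lfloor m^s\rfloor$ and $n=\lfloor m^t\rfloor$. If $[m,n]$ lies in one stage, (3.1) gives
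$$R_k\le R_m+Ck^\gamma+(k/n)(R_n+Cn^\gamma).$$
As powers of $m$, the three terms have exponents at most $\gamma_+$, $s\gamma$ and $s-t(1-\gamma_+)$, up to $o(1)$. All three are below $s\gamma_-$, which is impossible for large $m$.

Hence at least $\log\log n/\log t-O(1)$ stages meet $[0,n]$, so that $t\ge1+\varepsilon$. It follows that $t_0-1\ge(2\gamma_--1)/p$, which is the stated inequality. □

## 4. Non-existence of a rate

For $0<a<1/2$, the only limit still possible is $1/2$. We now exclude it. The reason is that fluctuations of $\hat x_k$ do not keep supplying information in the least explored direction, and the penalty is too weak to do so in their place.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ such that, for $0<a<1/2$ and $\tau=\min(a,1/2-a)$, almost always $\gamma_+\ge1/2+c_0\tau$.*

*Proof.* Put $\varepsilon=c_0\tau$. Let $\mathcal E$ be the event that $\bar\theta$ is regular, the a.s. bounds of Section 2 hold, and $R_k\le k^{1/2+\varepsilon}$ for all large $k$. We show that $\mathbb P(\mathcal E)=0$. On $\mathcal E$, (2.5) and (2.7) give
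$$v_k+|\hat x_k-x^*|^2\le Ck^{-1/2+\varepsilon}\log^5k.\tag{4.1}$$

We work on the window $m\le k\le n=\lfloor m^{1+20\varepsilon}\rfloor$, and sums over $k$ run over $m\le k<n$. We write $X\lesssim m^s$ if on $\mathcal E$, for all large $m$ and uniformly on the window, $X\le m^{s+K\varepsilon}$ with an absolute constant $K$. Finitely many such constants occur, and $c_0$ is taken small relative to all of them.

*Step 1: local coordinates.* The construction is made on the $\mathcal F_m$-measurable event that $\tilde\theta^m$ is regular, which holds on $\mathcal E$ for large $m$. Let $-A$ be the Hessian of $f(\tilde\theta^m,\cdot)$ at $\hat x_m$, and set $w=A^{1/2}(x-\hat x_m)$. Let
$$B=[\,r(\hat x_m),\ J(\hat x_m)A^{-1/2},\ B_2\,],$$
where $B_2$, possibly empty, is an orthonormal basis of the orthogonal complement of the other columns. On $\mathcal E$, the matrices $A^{\pm1}$ and $B^{\pm1}$ stay bounded as $m\to\infty$. Uniformly on $\mathcal X$,
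$$B^{-1}r(x)=(\psi^0,\psi^1,\psi^2)=(1,w,0)+O(|w|^2),$$
where superscripts label blocks. Denote the blocks of $B^{-1}M_kB^{-\top}$ by $M_k^{ij}$, and define
$$\nu_k=M_k^{00},\quad h_k=M_k^{10},\quad S_k=M_k^{11}-h_kh_k^\top/\nu_k,\quad\Gamma_k=M_k^{12}-h_kM_k^{02}/\nu_k.$$

The coordinate $w_{i+1}$ of $x_{i+1}$ satisfies
$$|w_{i+1}|\le C(|x_{i+1}-\hat x_i|+|\hat x_i-x^*|+|\hat x_m-x^*|).$$
Hence (2.4), (2.5) and (4.1) give
$$\sum_{i\le n}|w_i|^j\lesssim m^a+m^{1-j/4},\qquad j=2,3,4.\tag{4.2}$$
Since $|h_k|^2\le\nu_k\operatorname{trace}M_k^{11}$, we obtain
$$k/2\le\nu_k\le2k,\qquad|h_k|\lesssim m^{3/4},\qquad\|\Gamma_k\|\lesssim m^a+m^{1/4}.$$
Summing only up to time $m$ gives the more precise bounds
$$\operatorname{trace}M_m^{11}\le m^{1/2+2\varepsilon},\qquad|h_m|\le2m^{3/4+\varepsilon}.\tag{4.3}$$

The matrix $S_k^{-1}$ is dominated by the $(1,1)$ block of $B^\top M_k^{-1}B$, which is $A^{-1/2}V_k(\hat x_m)A^{-1/2}$. Moreover $\|V_k(\hat x_m)\|\le2v_k+C|\hat x_m-x^*|^2/\lambda_k$, and the last term is $o(n^{-1/2})$ because $a>11\varepsilon$. Thus, on $\mathcal E$ and for large $m$,
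$$s_k:=\lambda_{\min}(S_k)\ge k^{1/2-2\varepsilon},\qquad m\le k\le n.\tag{4.4}$$
We shall contradict this at $k=n$.

*Step 2: two recursions.* From now on $\psi^0,\psi^1$ are evaluated at $x_{k+1}$. Let $b_k=A^{-1/2}J^\top(\hat x_m)\tilde\theta^k$ be the estimated gradient at $w=0$, so that $b_m=0$. Put
$$e_k=\psi^1-\psi^0b_k,\qquad Z_k=\nu_kb_k-h_k.$$

The coordinate $\hat w_k$ of $\hat x_k$ satisfies $|\hat w_k|\lesssim m^{-1/4}$, and $|\tilde\theta^k-\tilde\theta^m|\lesssim m^{-a/2}$ by (2.4). Between $0$ and $\hat w_k$, the Hessian in $w$ of $f(\tilde\theta^k,\cdot)$ therefore differs from $-I$ by $\lesssim m^{-a/2}$. Its gradient vanishes at $\hat w_k$, so $|b_k-\hat w_k|\lesssim m^{-1/4-a/2}$. Also
$$|e_k|\le|b_k-\hat w_k|+C|x_{k+1}-\hat x_k|+C|w_{k+1}|^2.$$
With (2.5) and (4.2), this gives
$$|Z_k|\lesssim m^{3/4},\qquad\sum|e_k|^2\lesssim m^{1/2-\tau},\qquad\sum|e_k|\lesssim m^{3/4-\tau/2}.\tag{4.5}$$

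Let $U_k=\nu_k\psi^1-\psi^0h_k=\psi^0Z_k+\nu_ke_k$. Direct expansion gives $S_{k+1}=S_k+U_kU_k^\top/(\nu_k\nu_{k+1})$. By (4.5), this can be written as
$$S_{k+1}=S_k+(\nu_k^{-1}-\nu_{k+1}^{-1})Z_kZ_k^\top+E_k,\qquad\sum\|E_k\|_F\lesssim m^{1/2-\tau/2}.\tag{4.6}$$

Next let $t_k=(t_k^0,t_k^1,t_k^2)=B^\top M_{k+1}^{-1}r_{k+1}$. By (2.2), $b_{k+1}=b_k+t_k^1\eta_{k+1}$. By (2.3),
$$\sum|t_k|^2\le C\operatorname{trace}M_m^{-1}\lesssim m^{-a}.$$
Eliminating $t_k^0$ from the first two block rows of $(B^{-1}M_{k+1}B^{-\top})t_k=B^{-1}r_{k+1}$ gives
$$S_{k+1}t_k^1=U_k/\nu_{k+1}-\Gamma_{k+1}t_k^2.$$
Consequently
$$Z_{k+1}=Z_k-\psi^0e_k+(\psi^0S_{k+1}^{-1}Z_k+g_k)\eta_{k+1},\tag{4.7}$$
where $g_k=S_{k+1}^{-1}(\nu_ke_k-\nu_{k+1}\Gamma_{k+1}t_k^2)$. The preceding bounds yield
$$\sum|g_k|^2\lesssim m\,\{m^{1/2-\tau}+(m^{2a}+m^{1/2})m^{-a}\}\lesssim m^{3/2-\tau}.\tag{4.8}$$

*Step 3: the least explored direction.* The bottom eigenvector of $S_k$ may move abruptly, so we smooth the smallest eigenvalue in the manner of [7]. Put $\omega=m^{1/2-\tau/4}$ and
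$$F(S)=\min\{\operatorname{trace}(\Pi S)+\tfrac\omega2\|\Pi\|_F^2:\ \Pi\succeq0,\ \operatorname{trace}\Pi=1\}.$$
Then $\lambda_{\min}(S)\le F(S)\le\lambda_{\min}(S)+\omega/2$. The minimiser $\Pi(S)$ is the Euclidean projection of $-S/\omega$ onto the constraint set. It has three properties.

(a) The map $S\mapsto\Pi(S)$ is $1/\omega$-Lipschitz for $\|\cdot\|_F$.

(b) Since projections are monotone, $z^\top\Pi(S+tzz^\top)z\le z^\top\Pi(S)z$ for $t\ge0$.

(c) We have $\Pi(S)=(\vartheta I-S)_+/\omega$ for a scalar $\vartheta\le\lambda_{\min}(S)+\omega$.

Put $\Pi_k=\Pi(S_k)$, $\zeta=m^{3/4-\tau/8}$ and
$$Y_k=(Z_k^\top\Pi_kZ_k+\zeta^2)^{1/2}.$$
The definition of $F$ gives $F(S_{k+1})-F(S_k)\le\operatorname{trace}\Pi_k(S_{k+1}-S_k)$. Summing and using (4.6),
$$s_n\le s_m+\omega+\nu_m^{-1}\max_{m\le k<n}Y_k^2+\sum\|E_k\|_F.\tag{4.9}$$

*Step 4: $Y_k$ is nearly a supermartingale.* Define the $\mathcal F_k$-measurable quantities
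$$\mu_k=\psi^0/s_{k+1},\qquad\xi_k=\big(\Pi_{k+1}^{1/2}Z_k,\ \zeta\big),$$
$$\chi_k=\Big(\Pi_{k+1}^{1/2}\big[\psi^0(S_{k+1}^{-1}-s_{k+1}^{-1}I)Z_k+g_k\big],\ -\mu_k\zeta\Big).$$
By (4.7),
$$Y_{k+1}\le|(1+\mu_k\eta_{k+1})\xi_k+\eta_{k+1}\chi_k|+|\psi^0e_k|.$$
By (4.6), (a) and (b),
$$\zeta\le|\xi_k|\le Y_k+|Z_k|^2\|E_k\|_F/(\omega\zeta).$$

Let $G_{k+1}=\{|\mu_k\eta_{k+1}|\le1/2\}$. On this event, the inequality $|u+v|\le|u|+u^\top v/|u|+|v|^2/(2|u|)$ gives
$$|(1+\mu_k\eta_{k+1})\xi_k+\eta_{k+1}\chi_k|\le|\xi_k|+\eta_{k+1}\Big(\mu_k|\xi_k|+\frac{\xi_k^\top\chi_k}{|\xi_k|}\Big)+\frac{\eta_{k+1}^2|\chi_k|^2}{\zeta}.$$
By symmetry, $\eta_{k+1}1_{G_{k+1}}$ has conditional mean zero. Hence $\mathbb E\{Y_{k+1}1_{G_{k+1}}|\mathcal F_k\}\le Y_k+\phi_k$, with
$$\phi_k=|\psi^0e_k|+\frac{|Z_k|^2\|E_k\|_F}{\omega\zeta}+\frac{(1+\delta_k)|\chi_k|^2}{\zeta}.$$
This inequality does not use the event $\mathcal E$, which serves only to bound its terms.

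By (c), $\|\Pi_{k+1}^{1/2}(S_{k+1}^{-1}-s_{k+1}^{-1}I)\|\le\omega/s_{k+1}^2$. Thus (4.4), (4.5) and (4.8) give
$$\sum|\chi_k|^2\lesssim\omega^2m^{1/2}+m^{3/2-\tau}+\zeta^2\lesssim m^{3/2-\tau/4}.$$
With (4.5) and (4.6), we find $\sum\phi_k\lesssim m^{3/4-\tau/8}$.

On $\mathcal E$, for large $m$, all the events $G_{k+1}$ of the window occur, by (4.4). Since $Z_m=-h_m$, (4.3) gives
$$Y_m+\sum\phi_k\le m^{3/4+2\varepsilon}.$$
We must also have $\max_kY_k>m^{3/4+3\varepsilon}$. Otherwise (4.3) and (4.9) would give $s_n\le m^{1/2+7\varepsilon}$, whereas (4.4) gives $s_n\ge\frac12m^{1/2+8\varepsilon-40\varepsilon^2}$.

By Lemma 2.1, these three properties hold together with probability at most $m^{-\varepsilon}$. On $\mathcal E$ they hold for all large $m$, so Fatou's lemma gives $\mathbb P(\mathcal E)=0$. □

The question of the introduction can now be answered.

**Theorem 4.2.** *Let $r$ be $C^3$ and let the weights satisfy (1.2) with $0<a<1$. For Lebesgue-almost every regular $\bar\theta$, the following holds a.s.*

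*(i) If $a\ge1/2$, then $\log R_n/\log n\to a$.*

*(ii) If $a<1/2$, then $\log R_n/\log n$ has no limit. Its limit points lie in $[1/2,1-a]$, and*
$$\gamma_+-\gamma_-\ge\frac{c_0\,a\min(a,1/2-a)}{2p}.$$

*Proof.* Part (i) and the range in (ii) come from Lemma 2.3. For $a<1/2$, Corollary 3.2 gives $\gamma_+-\gamma_-\ge(a/p)(\gamma_--1/2)$, an inequality which is trivial when $\gamma_-=1/2$. By Theorem 4.1,
$$c_0\tau\le\gamma_+-1/2\le(1+p/a)(\gamma_+-\gamma_-).\qquad\square$$

## 5. Example: the first-order model on a sphere

Let $r(x)$ range over the unit sphere of $\mathbb R^p$, $p\ge2$, with $x$ the spherical coordinates. For $p=2$ the response is $\theta_1\cos x+\theta_2\sin x$. Almost every $\bar\theta$ is regular. In this section $0\le a<1/2$.

Put $r^*=\bar\theta/|\bar\theta|$, so that $\Delta_k=|\bar\theta|\,|r_{k+1}-r^*|^2/2$. Let $u_k$ be a unit eigenvector for $\lambda_k$, chosen as a measurable function of $M_k$. Since $\sum_{i\le n}(u_n^\top r_i)^2\le\lambda_n$,
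$$(n-m)(u_n^\top r^*)^2\le2\lambda_n+C(R_n-R_m),\qquad 0\le m<n.\tag{5.1}$$
Taking $m=0$ shows that $u_n^\top r^*\to0$. The range of $J(x^*)$ is the orthogonal complement of $r^*$, so $v_n\ge c/\lambda_n$. By (2.7), almost always,
$$R_n\ge c\,n/(\lambda_n\log^4n).\tag{5.2}$$

Call $k$ a *contact time* if $\lambda_k|\tilde\theta^k|\le4\alpha_k(1+\delta_k)$. Along contact times $\lambda_k\asymp\alpha_k$. The first lemma shows that, between them, $\lambda_k$ soon stops growing, up to logarithmic factors.

**Lemma 5.1.** *Almost always, for all large $N$ and all $n\ge N$ such that $[N,n)$ contains no contact time, $\lambda_n\le\lambda_{4N}\log^7N$.*

*Proof.* Suppose that $k$ is not a contact time. Drop the index $k$, use primes for $k+1$, and write $r=r_{k+1}$. Evaluating (2.3) on $u'$ and on $u$ gives
$$(1+\delta)\frac{(r^\top u')^2}{\lambda'^2}\le\frac1\lambda-\frac1{\lambda'}\le\frac{(r^\top u)^2}{(1+\delta)\lambda^2}.$$
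Therefore
$$(1+\delta)|r^\top u'|/\lambda'\le|r^\top u|/\lambda.\tag{5.3}$$

The Lagrange condition for (1.1) on the sphere is $\tilde\theta+2\alpha M^{-1}r=\kappa r$. Here $\kappa=r^\top\tilde\theta+2\alpha\delta\ge|\tilde\theta|$, because the maximum in (1.1) is at least $|\tilde\theta|$. With (2.2) and (2.3), we obtain
$$u^\top\tilde\theta=(\kappa-2\alpha/\lambda)\,r^\top u,\qquad u'^\top\tilde\theta'=(\kappa_1+\eta'/\lambda')\,r^\top u',\tag{5.4}$$
where $\kappa_1=\kappa-2\alpha(1+\delta)/\lambda'$. Since $\lambda\le\lambda'\le(1+\delta)\lambda$,
$$|\tilde\theta|/2\le\kappa_1\le\kappa-2\alpha/\lambda\le|\tilde\theta|.$$

Put $W_k=|u_k^\top\tilde\theta^k|\det M_k/\lambda_k$. Let $G_{k+1}$ be the event that $k$ is not a contact time and $|\eta_{k+1}|\le2\alpha_k$. The second requirement is met for all large $k$. On $G_{k+1}$ the factor $\kappa_1+\eta'/\lambda'$ is nonnegative. The symmetry of $\eta'$, the identity $\det M'=(1+\delta)\det M$ and (5.3) then give
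$$\mathbb E\{W_{k+1}1_{G_{k+1}}|\mathcal F_k\}\le W_k.$$

Let $m$ be the first time from $2^j$ onwards with $\delta_m\le j^22^{-j}$. By (2.4), $m<2^{j+1}$ for large $j$. Apply Lemma 2.1 with $\phi_k=0$, $y=W_m$ and $K=j^2$, and then the Borel–Cantelli lemma. For all large $j$, we get $W_k\le j^2W_m$ as long as $[m,k]$ contains no contact time.

Now $\det M_k/\lambda_k$ is the product of the $p-1$ largest eigenvalues of $M_k$. All are nondecreasing, and the largest is of order $k$. With (5.4), this gives
$$|u_k^\top r_{k+1}|\le Cj^2(m/k)\,|u_m^\top r_{m+1}|\le Cj^2(m/k)\sqrt{\lambda_m\delta_m}.$$
Summing the inequalities $\lambda_{k+1}-\lambda_k\le(u_k^\top r_{k+1})^2$ yields $\lambda_n\le Cj^6\lambda_m$. It remains to choose $j$ with $N\le2^j<2N$. □

The second lemma shows that a modest increase of $\lambda_k$ forces it up to the level of the loss already incurred.

**Lemma 5.2.** *Let $p=2$. Almost always, for all large $m\le n$,*
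$$\lambda_n\ge\lambda_m\log^5m\,\log n\quad\Longrightarrow\quad\lambda_{2n}\ge cR_m/\log n.$$

*Proof.* Let $u=u_{2n}$, and let $z$ be a unit vector orthogonal to $r^*$ with $z^\top u\ge0$. Then $|u-z|^2\le2(u^\top r^*)^2$. Whenever $r_i^\top r^*\ge0$,
$$|r_i-r^*|^2\le2(z^\top r_i)^2\le4(u^\top r_i)^2+8(u^\top r^*)^2.$$
By (2.4) and (2.5), there are only $O(\alpha_m\log m)$ other indices $i\le m$.

By (5.1) on $[n,2n]$, (2.6) and $\alpha_{2n}\le C\lambda_{2n}$,
$$(u^\top r^*)^2\le C(\lambda_{2n}/n+1/\lambda_n)\log n.$$
Summing over $i\le m$ gives $R_m\le C(\lambda_{2n}+m/\lambda_n)\log n$. Under the hypothesis, (5.2) shows that the second term contributes at most $R_m/2$. □

**Theorem 5.3.** *For the first-order model on the sphere, with weights (1.2) and $0\le a<1/2$, the following holds almost always.*

*(i) For every $p\ge2$, $\gamma_+=1-a$.*

*(ii) If $p=2$ and $a>0$, there is a random $T>0$ such that, with $\rho=(1-a)/a$,*
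$$\log R_n=\tfrac12\log n+\min_{j\in\mathbb Z}\big|\tfrac12\log n-T\rho^{\,j}\big|+O(\log\log n).\tag{5.5}$$

*(iii) If $p=2$, then $\gamma_-=1/2$.*

*Proof.* (i) Since $\lambda_k\to\infty$, Lemma 5.1 implies that there are infinitely many contact times. Along them, (5.2) gives $R_n\ge cn/(\alpha_n\log^4n)$. The upper bound is (2.6).

(ii) Start from a large contact time $n_0$. Put $m_j=\lceil n_j(\log n_j)^{7/a}\rceil$, and let $n_{j+1}$ be the first contact time from $2m_j$ onwards. Set $\Lambda_j=n_j^{1-a}$. Write $\approx$ for equality up to a factor $(\log n_j)^{O(1)}$, uniformly in $j$.

By (5.2) at $n_j$ and (2.6), $R_k\approx\Lambda_j$ for $n_j\le k\le8m_j$. Since $\lambda_{m_j}\ge c\alpha_{m_j}\ge c'\lambda_{n_j}\log^7n_j$, Lemma 5.2 gives
$$\lambda_{2m_j}\ge cR_{n_j}/\log n_j.$$
In the other direction, Lemma 5.1 and (2.7) give
$$\lambda_{n_{j+1}}\le CR_{8m_j}\log^7n_j.$$
Hence
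$$\lambda_k\approx\Lambda_j,\qquad2m_j\le k\le n_{j+1}.\tag{5.6}$$

As $n_{j+1}$ is a contact time, $\alpha_{n_{j+1}}\approx\Lambda_j$. This means that
$$\log\Lambda_{j+1}=\rho\log\Lambda_j+O(\log\log\Lambda_j).$$
Since $\rho>1$, the sequence $\log\Lambda_j$ grows geometrically and the relative errors are summable. Thus $\log\Lambda_j=T\rho^j+O(j)$ for some $T>0$.

From (5.6), (5.2), (2.6) and the estimate of $R_k$ on $[n_j,2m_j]$,
$$R_k\approx\max(\Lambda_j,\ k/\Lambda_j),\qquad n_j\le k\le n_{j+1}.$$
The logarithm of the right-hand side is $\frac12\log k+|\frac12\log k-\log\Lambda_j|$. Finally, $n_j\approx\Lambda_{j-1}\Lambda_j$. So, on this range of $k$, the index $j$ attains the minimum in (5.5) up to $O(j)=O(\log\log k)$.

(iii) For $a>0$ this follows from (ii). Let $a=0$ and $\varepsilon>0$. Take a large contact time $m$ and $n=\lceil\exp(\log^Km)\rceil$, where $K(\beta-1)>\beta+5$. Lemma 5.2 applies and gives $\lambda_{2n}/\lambda_m\ge m^{1-o(1)}$.

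The iteration $k\mapsto k'=\lceil k^{1+\varepsilon}\rceil$, started at $m$, passes $2n$ in $O(\log\log m)$ steps. At one of these steps,
$$\lambda_{k'}/\lambda_k\ge\exp(c\log m/\log\log m)\ge\log^5k\,\log k'.$$
Lemma 5.2 now gives $\lambda_{2k'}\ge R_kk^{-o(1)}$, while (2.6) and (5.2) give $R_{2k'}\le R_kk^{\varepsilon+o(1)}$.

Put $N=\max(2k',\lceil R_k^2\rceil)$. Since $\gamma_-\ge1/2$, we have $N\le R_k^2k^{\varepsilon+o(1)}$. A last use of (2.6) yields
$$R_N\le R_kk^{\varepsilon+o(1)}\le N^{1/2+\varepsilon+o(1)}.\qquad\square$$

*Remark 5.4.* Take $\alpha_k=k^{1/4}$ on the circle, and ignore logarithmic factors. The smallest eigenvalue of the design matrix stays at a level $\Lambda$ until time $\Lambda^4$. It then jumps to $\Lambda^3$ and stays there until time $\Lambda^{12}$, and so on. For $\alpha_k=\sigma^2(\log k)^2$, the same sample path has the optimal order $R_n=n^{1/2+o(1)}$ along one subsequence and $R_n=n^{1-o(1)}$ along another.

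## 6. Conclusions and further developments

For weights of order $k^a$, $0<a<1$, the rule (1.1) has a rate of convergence exactly when $a\ge1/2$. Below that value the loss exceeds $\sqrt n$ by a power of $n$ infinitely often, and no exponent describes it. This holds for any number of factors and of parameters.

Three questions remain open.

- We have determined both $\gamma_-$ and $\gamma_+$ only on the circle. For the quadratic model of [9], Theorem 4.2 shows that they differ when $0<a<1/2$, but it does not give their values.
- For logarithmic weights in a general model, Corollary 3.2 leaves $1/2$ and $1$ as possible limits.
- Sections 4 and 5 rely on Gaussian errors and exclude a null set of parameter values. We do not know whether either restriction can be removed.
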